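\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathrm E}
\newcommand{\Prob}{\mathrm P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\osc}{osc}

\begin{document}
\title{Poisson-like limiting distributions of iterated cluster point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a subcritical Markov chain of point processes in which each generation consists of the children of the previous generation and an independent stationary noise process. Can the noise be chosen so that the equilibrium looks like a Poisson process? Assume that the number $\xi$ of children of a point can exceed one and has an exponential moment, and that the dispersal density is directly Riemann integrable. At high intensity $\rho$ the answer is then decided by $\E\xi^2$. If $\E\xi^2<1$, a suitable noise gives the equilibrium exactly the Poisson joint intensities up to an order proportional to $\rho$, and makes it close to Poisson in total variation on windows whose volume is exponential in $\rho$. Both orders of magnitude are optimal. If $\E\xi^2>1$, no noise gives the Poisson pair correlation function, and the total variation distance on a fixed large cube stays away from zero. If $\E\xi^2=1$, that distance can be made to tend to zero, but at most three joint intensities can be matched.
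\end{abstract}

\noindent{\small Mathematics Subject Classification: Primary 60G55, 60J80. Secondary 60E10, 62M30.}

\section{Introduction}\label{s:intro}

Consider a population in $\R^d$ whose generations $G_0,G_1,\ldots$ are point processes, that is, locally finite random sets. We write $X(B)$ for the number of points of $X$ in $B$, $|B|$ for the volume of $B$, and $\Phi_\rho$ for a stationary Poisson process with intensity $\rho$. Generation $n$ arises from generation $n-1$ by three independent operations.
\begin{enumerate}
\item[(a)] Clustering: Each $x\in G_{n-1}$ independently produces a number of offspring distributed as a random variable $M$. Their displacements from $x$ are independent and identically distributed (IID) with density $f$.
\item[(b)] Retention: Each $x\in G_{n-1}$ is kept or deleted according to an independent copy of a Bernoulli variable $Q$.
\item[(c)] Noise: An independent copy $Z_n$ of a stationary point process $Z$ with finite intensity $\rho_Z$ is added.
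\end{enumerate}
This is the model of M{\o}ller and Christoffersen \cite{MC} with the same reproduction system in all generations, and with their thinning of offspring absorbed in $M$. The set $\Xi_x$ of \emph{children} of $x$ consists of its offspring and, if it is retained, of $x$ itself. Put
\[
\xi=Q+M,\qquad m=\E\xi,\qquad s=\E\xi^2,
\]
and $\osc_\varepsilon(x)=\sup\{|f(x+y)-f(x)|:\|y\|_\infty<\varepsilon\}$. Throughout the paper we assume:
\begin{enumerate}
\item[(A1)] $m<1$ and $\Prob(\xi\ge2)>0$;
\item[(A2)] $\E r_0^\xi<\infty$ for some $r_0>1$;
\item[(A3)] $\int\osc_\varepsilon\to0$ as $\varepsilon\downarrow0$.
\end{enumerate}
Let $\Xi^{(n)}_x$ be the set of descendants of $x$ after $n$ generations, with $\Xi_x^{(0)}=\{x\}$. The \emph{equilibrium} constructed in \cite{MC} is the stationary process
\begin{equation}\label{e:equil}
G=\bigcup_{n\ge0}\ \bigcup_{x\in Z_{-n}}\Xi_x^{(n)},
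\end{equation}
where the $Z_{-n}$ are IID copies of $Z$ and the families are independent. Its intensity is $\rho=\rho_Z/(1-m)$.

Felsenstein \cite{Fel} objected that independent reproduction and dispersal are incompatible with a Poisson distributed population. A distinctive feature of \cite{MC} is that the noise may be repulsive, so that it works against the clustering. This suggests asking whether the noise can \emph{cancel} the clustering, so that a snapshot of the population shows no trace of reproduction.

We measure success in two ways. Call a stationary point process with intensity $\rho$ \emph{Poisson to order $k$} if its $j$th order joint intensity equals $\rho^j$ for $j=1,\ldots,k$. Let $d_A(X,X')\in[0,1]$ be the total variation distance between the distributions of $X\cap A$ and $X'\cap A$. Keeping (a)--(b) fixed and letting $Z$ range over all stationary point processes with intensity $(1-m)\rho$, define
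\begin{align*}
K(\rho)&=\sup\{k:\ G\text{ is Poisson to order $k$ for some }Z\},\\
\Delta(\rho,A)&=\inf_Z d_A(G,\Phi_\rho).
\end{align*}
For a fixed, sufficiently large cube $A$, we obtain the following behaviour as $\rho\to\infty$, where $c$ and $C$ are positive constants.
\begin{center}
\begin{tabular}{c|c|c}
 & joint intensities & total variation\\ \hline
$s<1$ & $c\rho\le K(\rho)\le C\rho$ & $e^{-C\rho}\le\Delta(\rho,A)\le e^{-c\rho}$\\
$s=1$ & $K(\rho)\le3$ & $\Delta(\rho,A)\to0$\\
$s>1$ & $K(\rho)=1$ & $\liminf\Delta(\rho,A)>0$
\end{tabular}
\end{center}
Thus the first moment of $\xi$ ensures that there is an equilibrium, and the second moment decides whether reproduction can be hidden in it.

Section~\ref{s:related} comments on the assumptions and the literature. Section~\ref{s:hide} constructs the noise when $s<1$. Section~\ref{s:limits} shows that the construction has the optimal order, and treats $s\ge1$. Appendix~\ref{a:1} proves two positivity lemmas for signed measures, and Appendix~\ref{a:2} proves an estimate needed when $s=1$.

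\section{Assumptions and related work}\label{s:related}

Items (i)--(iii) concern the setting.
\begin{enumerate}
\item[(i)] If $\xi\le1$, then Poisson noise gives a Poisson equilibrium, so (A1) excludes this case. Assumption (A2) allows Poisson and negative binomial clusters. Assumption (A3) is direct Riemann integrability. It holds if $f$ is continuous almost everywhere and lies below a bounded, integrable, radially decreasing function, so it covers Thomas and Mat\'ern clusters. Since $f(x+y)\le f(x)+\osc_\varepsilon(x)$ for $\|y\|_\infty<\varepsilon$, it implies that for any bounded open set $A$,
\begin{equation}\label{e:envelope}
\|f\|_\infty<\infty,\qquad \int\sup_{u\in A}f(u-w)\dd w<\infty .
\end{equation}
\item[(ii)] By rescaling space, increasing $\rho$ is the same as increasing the dispersal range. The relevant dimensionless quantity is $\rho/\int f^2$. For planar Gaussian dispersal with variance $\sigma^2$ per coordinate, this is Wright's neighbourhood size $4\pi\sigma^2\rho$ \cite{Wri}.
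\item[(iii)] The results concern the observation of one generation. Consecutive generations remain correlated. We make no attempt to find the best constants.
\end{enumerate}

Items (iv)--(vi) describe the closest earlier results known to us.
\begin{enumerate}
\item[(iv)] Kingman \cite{Kin} extended Felsenstein's impossibility result to density dependent fertility, and noted that a Poisson population becomes possible if dispersal may depend on the previous generation. Fournier and M\'el\'eard \cite[Proposition~7.9]{FM} obtained a Poisson equilibrium by balancing dispersal against competition. In both positive results the correcting mechanism reacts to the population. Our noise is independent of the population.
\item[(v)] Shimatani \cite{Shi} found the limiting pair correlation function (PCF) under Poisson noise, and \cite{MC} did so for more general noise. In our notation, the formula in \cite[Section~4.2]{MC} reads
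\[
\int(g_G-1)=\frac1{1+m}\Bigl\{\frac{s-m}{\rho_Z}+(1-m)\int(g_Z-1)\Bigr\}.
\]
Since variances are non-negative, $\int(g_Z-1)\ge-1/\rho_Z$, so $g_G=1$ requires $s\le1$. Our main point is that when $s<1$, no further obstruction appears before an order proportional to $\rho$.
\item[(vi)] Baddeley and Silverman \cite{BS} gave a non-Poisson process with Poisson second order properties. Here the process must also be an equilibrium, and this prescribes the joint intensities of the noise. Whether prescribed joint intensities belong to a point process is the realizability problem. The theorem of Ambartzumian and Sukiasian, as extended by Kuna, Lebowitz and Speer \cite[Theorem~3.1]{KLS}, realizes a PCF $0\le g_Z\le1$ if $\rho_Z\int(1-g_Z)\le1/e$. In our problem this gives order two, for large $\rho$, when $(s-m)/(1-m)\le1/e$. Order three is treated in \cite{KLS} at low density and with a hard core. We reach orders proportional to $\rho$ in the whole range $(s-m)/(1-m)<1$.
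\end{enumerate}

Finally, item (vii) credits the techniques.
\begin{enumerate}
\item[(vii)] Raikov's theorem says that independent summands of a Poisson variable are shifted Poisson variables, and it is known to be only weakly stable \cite{Mac}. Theorem~\ref{t:2} is in the spirit of that theorem, and Theorem~\ref{t:1} in the spirit of its instability. Exponentials of signed measures, and the splitting of a Poisson factor used in Appendix~\ref{a:2}, are standard in Poisson approximation \cite{BX,Cek}. The proof of Lemma~\ref{l:saddle} follows the saddle point approach to positivity of coefficients of large powers \cite{DeA,MS}. The induction for Lemma~\ref{l:perturb} is of the type introduced by Dobrushin for polymer models; see \cite{SS}. Turning approximate agreement of moments into exact agreement, as in Lemma~\ref{l:repair}, has a counterpart for random bits in \cite{AGM}.
\end{enumerate}

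\section{Equilibria close to a Poisson process}\label{s:hide}

\subsection{Preliminaries}

By \eqref{e:equil} we may write
\begin{equation}\label{e:fixed}
G=W\cup Z,
\end{equation}
where $W$ is the set of children of a copy $G'$ of $G$, and $Z$ is independent of $(G',W)$. We often use two elementary facts. The factorial moment measures of order at most $k$ of a countable union of independent processes are determined by those of the components. Likewise, those of a process of children are determined by those of the parent process, because $k$ children have at most $k$ parents.

Say that $X$ and $X'$ are \emph{$\epsilon$-close} if their distributions can be coupled so that $\E(X\triangle X')(A)\le\epsilon|A|$ for all Borel sets $A$.

\begin{lemma}\label{l:contract}
Let $G_0$ be stationary with finite intensity, and let $A$ be a bounded Borel set. Then $d_A(G_n,G)\to0$. If $G_0$ and $G_1$ are $\epsilon$-close, then $d_A(G_0,G)\le\epsilon|A|/(1-m)$.
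\end{lemma}

\begin{proof}
Apart from the descendants of $G_0$, the process $G_n$ is distributed as the first $n$ terms of \eqref{e:equil}. Hence $d_A(G_n,G)\le m^n(\rho_{G_0}+\rho)|A|$. Next, run the chain from two $\epsilon$-close states, using the same noise and giving common points the same children. After one step the states are $m\epsilon$-close. So $d_A(G_n,G_{n+1})\le m^n\epsilon|A|$, and we sum over $n$.
\end{proof}

\subsection{First main result}

\begin{theorem}\label{t:1}
Suppose (A1)--(A3) hold and $s<1$. There is a constant $c>0$ such that, for every sufficiently large $\rho$, some stationary noise process gives an equilibrium $G$ with intensity $\rho$ which is Poisson to order $\lfloor c\rho\rfloor$ and satisfies
\[
d_A(G,\Phi_\rho)\le|A|e^{-c\rho}\qquad\text{for all bounded Borel sets }A.
\]
\end{theorem}

Consequently, for any test of the Poisson hypothesis based on $G\cap A$, the power exceeds the level by at most $|A|e^{-c\rho}$. Yet a fixed fraction $m$ of the points are children of the previous generation. For Poisson clusters without retention, $s=m+m^2$, and the condition becomes
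\[
m<(\sqrt5-1)/2=0.618\ldots
\]
The Poisson cluster means $0.3$ and $0.8$ used in \cite{MC} lie on opposite sides of this threshold.

To see what the noise must be, suppose that $G$ in \eqref{e:fixed} were Poisson. Then $\E\prod_{x\in Z}\{1+h(x)\}$ would equal
\begin{equation}\label{e:formal}
\exp\Bigl(\rho\int h-\rho\int\Bigl[\E\prod_{y\in\Xi_x}\{1+h(y)\}-1\Bigr]\dd x\Bigr).
\end{equation}
This describes a Poisson process together with clusters arriving at a \emph{negative} rate. Its factorial cumulant measures of order two and higher are non-positive. Hence the weighted determinantal noise of \cite{MC} cannot reach order three: for a continuous kernel, its third factorial cumulant density is positive near the diagonal.

We shall factorize \eqref{e:formal} over the cells of a fine grid. Each factor belongs to a signed measure whose negative part is exponentially small. This part can then be removed without changing the first $c\rho$ moments.

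\subsection{Proof of Theorem~\ref{t:1}}\label{s:proof}

Give each point a type, $1$ or $2$, and consider finite signed measures $F$ on the space of finite configurations $\omega$ of typed points, with multiple points allowed. Define $FF'$ as the image of $F\otimes F'$ under superposition. With the total variation norm $\|F\|$ this is a commutative Banach algebra. Its unit $1$ is the point mass at the empty configuration, and $\delta_x$ denotes the point mass at $\{x\}$. If $F$ is a probability measure, then $e^{\lambda(F-1)}$ is the distribution of the union of a Poisson($\lambda$) number of independent samples from $F$. The norm
\[
\|F\|_*=\int(1+\#\omega)\,|F|(\mathrm d\omega)
\]
is also submultiplicative.

All measures in this section and in Appendix~\ref{a:1} integrate $r^{\#\omega}$ for some $r>1$. So for bounded $h$ and small $u$,
\[
F[uh]:=\int\prod_{x\in\omega}\{1+uh(x)\}\,F(\mathrm d\omega)
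\]
is a convergent power series in $u$, and it is multiplicative in $F$. Write $F\equiv_kF'$ if $F[uh]-F'[uh]=O(u^{k+1})$ for all bounded measurable $h$. This means that $F$ and $F'$ have the same total mass and the same factorial moment measures up to order $k$. The relation is preserved by sums and products.

Call a signed measure $\Psi$ of total mass zero \emph{admissible} if there is a $c>0$ such that, for all sufficiently large $\lambda$, some probability measure $P_\lambda$ satisfies
\begin{equation}\label{e:admissible}
P_\lambda\equiv_{\lfloor c\lambda\rfloor}e^{\lambda\Psi},\qquad \|P_\lambda-e^{\lambda\Psi}\|_*\le e^{-c\lambda}.
\end{equation}
We also require that under $P_\lambda$ the number of points is bounded and that, given their number and types, their locations have a joint density.

Positive multiples of admissible measures are admissible, and so are sums. Indeed, the mean number of points under $P_\lambda$ is proportional to $\lambda$, so $\|P_\lambda\|_*$ and $\|e^{\lambda\Psi}\|_*$ are $O(\lambda)$, and
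\[
P_\lambda P'_\lambda-e^{\lambda(\Psi+\Psi')}=(P_\lambda-e^{\lambda\Psi})P'_\lambda+e^{\lambda\Psi}(P'_\lambda-e^{\lambda\Psi'}).
\]

For $l=1,2$, let $S_l$ be the distribution of a single point of type $l$ whose location has some density. For $n=(n_1,n_2)\in\{0,1,\ldots\}^2$, put $S^n=S_1^{n_1}S_2^{n_2}$, $|n|=n_1+n_2$ and $n!=n_1!n_2!$. Let $F_n$ be the restriction of $F$ to configurations with type counts $n$, and let $[F]_n\in[0,\infty]$ be the least constant with $|F_n|\le[F]_nS^n$. Define the submultiplicative norms
\[
\|F\|_{(r)}=\sum_n[F]_n\,r^{|n|},\qquad r\ge1 .
\]
The next two lemmas are proved in Appendix~\ref{a:1}. The first is the source of the second moment condition.

\begin{lemma}\label{l:saddle}
If $a_1>\E(Q\xi)$ and $a_2>\E(M\xi)$, then
\[
a_1(S_1-1)+a_2(S_2-1)-\{\E(S_1^QS_2^M)-1\}
\]
is admissible.
\end{lemma}

\begin{lemma}\label{l:perturb}
For each $r>1$ there is a $\kappa>0$, depending only on $r$, such that $S_1+S_2-2+R$ is admissible whenever $R$ has total mass zero and $\|R\|_{(r)}\le\kappa$.
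\end{lemma}

They yield the following result on completing a Poisson cluster process to an almost Poisson process. It holds for any value of $s$.

\begin{proposition}\label{p:cancel}
Let $a>s$. There is a $c>0$ such that, for all sufficiently large $\lambda$, there is a stationary point process $Z$ with intensity $(a-m)\lambda$ and the following property. If $W$ is the set of children of $\Phi_\lambda$ and is independent of $Z$, then $W\cup Z$ is Poisson to order $\lfloor c\lambda\rfloor$ and is $e^{-c\lambda}$-close to $\Phi_{a\lambda}$.
\end{proposition}

\begin{proof}
\emph{One cell.} Let $I=[0,\varepsilon)^d$, let $\mu$ be the uniform distribution on $I$, and put $\tau=(\int\osc_\varepsilon)^{1/2}>0$. By (A3) we may assume $\tau\le1$. Let $S_1$ have location distribution $\mu$, and let $S_2$ have location density
\[
\mu*(f+\osc_\varepsilon/\tau)/(1+\tau).
\]
Let $L_y$ and $L$ be the distributions of a single point of type 2 with density $f(\cdot-y)$ and $\mu*f$, respectively. For $y,y'\in I$ we have $|f(x-y)-f(x-y')|\le\osc_\varepsilon(x-y')$. Averaging over $y'$ gives, for all $y\in I$,
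\begin{equation}\label{e:dom}
|L_y-L|\le\tau(1+\tau)S_2,\qquad L_y\le(1+\tau)S_2,\qquad L\le(1+\tau)S_2 .
\end{equation}

Give retained points type 1 and offspring type 2. Define
\[
O=\int\E\bigl(\delta_{(y,1)}^QL_y^M\bigr)\mu(\mathrm dy),\qquad
O'=\int\E\bigl(\delta_{(y,1)}^QL^M\bigr)\mu(\mathrm dy)=\E(S_1^QL^M).
\]
Then $O$ is the distribution of the children of a uniform point in $I$. By \eqref{e:dom} and telescoping, $|L_y^M-L^M|\le M\tau(1+\tau)^MS_2^M$. Hence, for fixed $r\in(1,r_0)$,
\[
\|O-O'\|_{(r)}\le\tau\,\E\{M(1+\tau)^Mr^\xi\}\to0\qquad\text{as }\varepsilon\downarrow0 .
\]
Put $\vartheta=(a-s)/4$, $a_1=\E(Q\xi)+\vartheta$ and $a_2=\E(M\xi)+\vartheta$. Fix $\varepsilon$ so small that $\|O-O'\|_{(r)}\le\vartheta\kappa$, with $\kappa$ from Lemma~\ref{l:perturb}. Then the measures
\[
a_1(S_1-1)+a_2(L-1)-(O'-1)\qquad\text{and}\qquad\vartheta(S_1+S_2-2)+O'-O
\]
are admissible, by Lemma~\ref{l:saddle} with $L$ in place of $S_2$ and by Lemma~\ref{l:perturb}, respectively. So is their sum
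\[
\Psi=\Gamma-(O-1),\qquad\Gamma=(a_1+\vartheta)(S_1-1)+a_2(L-1)+\vartheta(S_2-1).
\]

Let $\ell=\lambda\varepsilon^d$ and take $P_\ell$ as in \eqref{e:admissible}. The children of $\Phi_\lambda\cap I$ have distribution $e^{\ell(O-1)}$, and
\begin{equation}\label{e:cell}
e^{\ell(O-1)}P_\ell\equiv_{\lfloor c\ell\rfloor}e^{\ell\Gamma},\qquad
\|e^{\ell(O-1)}P_\ell-e^{\ell\Gamma}\|_*\le(1+m\ell)e^{-c\ell}.
\end{equation}
From now on we ignore the types. Then $e^{\ell\Gamma}$ is the distribution of a Poisson process with intensity function $\lambda\mathbf 1_I*\nu$, where $\nu$ is a measure of total mass $a_1+a_2+2\vartheta=a$. The translates of this function by $\varepsilon\mathbb Z^d$ sum to the constant $a\lambda$.

\emph{All cells.} Let $U$ be uniform on $I$, and independently let $Z^{(z)}$, $z\in\varepsilon\mathbb Z^d$, be IID with distribution $P_\ell$. Then
\[
Z=\bigcup_z\bigl(U+z+Z^{(z)}\bigr)
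\]
is a stationary point process with intensity $(a-m)\lambda$. Condition on $U$ and split $\Phi_\lambda$ over the cells $U+z+I$. Then $W\cup Z$ is a union of independent translated samples from $e^{\ell(O-1)}P_\ell$. Replacing each of them by a sample from $e^{\ell\Gamma}$ gives $\Phi_{a\lambda}$, whatever the value of $U$. So by \eqref{e:cell}, $W\cup Z$ is Poisson to order $\lfloor c\ell\rfloor$.

Make the replacements by IID maximal couplings. The expected number of points added or removed in one replacement is at most the norm in \eqref{e:cell}. Averaging over $U$ shows that $W\cup Z$ and $\Phi_{a\lambda}$ are $\varepsilon^{-d}(1+m\ell)e^{-c\ell}$-close. Since $\varepsilon$ is fixed, it only remains to decrease $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Use the noise from Proposition~\ref{p:cancel} with $a=1$ and $\lambda=\rho$, and start the chain at $G_0=\Phi_\rho$. Lemma~\ref{l:contract} gives $d_A(G,\Phi_\rho)\le|A|e^{-c\rho}/(1-m)$.

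By induction, every $G_n$ is Poisson to order $k=\lfloor c\rho\rfloor$. In particular, $\E\{G_n(A)^k\}$ does not depend on $n$, so products of at most $k-1$ counts in subsets of $A$ are uniformly integrable. Since $d_A(G_n,G)\to0$, the equilibrium is Poisson to order $k-1$. Decreasing $c$ completes the proof.
\end{proof}

\section{What the noise cannot hide}\label{s:limits}

\subsection{Second main result}

The next theorem shows that the order, the error and the window size in Theorem~\ref{t:1} are optimal apart from the value of $c$. For a bounded Borel set $B$, put
\[
b_B=\int\E\binom{\Xi_x(B)}2\dd x .
\]
By (A1), $b_B>0$ if $B$ is a sufficiently large cube.

\begin{theorem}\label{t:2}
Suppose (A1)--(A3) hold.
\begin{enumerate}
\item[(a)] If $b_B>0$, then $K(\rho)\le1+e\rho|B|^2/(2b_B)$ for all $\rho>0$. In particular, if $\Prob(M\ge2)>0$, then
\[
K(\rho)\le1+\frac{e}{\E\{M(M-1)\}}\cdot\frac{\rho}{\int f^2}.
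\]
\item[(b)] There is a constant $C$ such that, for all $\rho\ge1$ and all cubes $A$,
\[
\Delta(\rho,A)\ge e^{-C\rho}\ \text{ if }|A|\ge C,\qquad
\Delta(\rho,A)\ge2/5\ \text{ if }|A|\ge e^{C\rho}.
\]
\end{enumerate}
\end{theorem}

Here and elsewhere, cubes have sides parallel to the axes. The last factor in (a) is the neighbourhood size from item (ii).

\begin{proof}
(a) Suppose $G$ is Poisson to order $2j$, where $j\ge1$. One way to choose $2j$ points of $G\cap B$ is to choose $j$ points of $G'$ in \eqref{e:fixed} and two children in $B$ of each. Taking expectations,
\[
\frac{(\rho|B|)^{2j}}{(2j)!}=\E\binom{G(B)}{2j}\ge\frac{(\rho b_B)^j}{j!}.
\]
Now $(2j)!/j!\ge\exp\int_j^{2j}\log x\dd x=(4j/e)^j$. So $2j\le e\rho|B|^2/(2b_B)$, which gives the first bound. Further,
\[
2b_B\ge\E\{M(M-1)\}\int_B\int_B\int f(u-x)f(v-x)\dd x\dd u\dd v .
\]
The inner integral is continuous in $(u,v)$ because $f\in L^2$. Letting $B$ shrink to a point gives the second bound.

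(b) Fix a half-open cube $B$ with $b:=\int_B\Prob\{\Xi_x(B)\ge2\}\dd x>0$, and let $j=\lceil t\rho\rceil$. Let $p$ be the probability that at least $j$ points of $\Phi_\rho\cap B$ each have two or more children in $B$, and let $p'=\Prob\{\Phi_\rho(B)\ge2j\}$. Then
\[
p\ge e^{-b\rho}\frac{(b\rho)^j}{j!},\qquad p'\le\frac{(\rho|B|)^{2j}}{(2j)!},\qquad
\frac{p'}p\le e^{b\rho}\Bigl(\frac{|B|^2}{bt}\Bigr)^j .
\]
Fix $t$ so large that $p'\le p/100$ for all $\rho\ge1$. Then also $p\ge e^{-C_1\rho}$ for a constant $C_1$.

Suppose $A$ contains $N$ disjoint translates of $B$, and consider the event that one of them holds at least $2j$ points of $G$. Comparing $G$ with $\Phi_\rho$, its probability is at most $Np'+d_A(G,\Phi_\rho)$. Comparing instead $G'$ with $\Phi_\rho$, and counting only the children of $G'\cap A$, its probability is at least $1-(1-p)^N-d_A(G,\Phi_\rho)$. Therefore
\[
2\Delta(\rho,A)\ge1-(1-p)^N-Np'.
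\]
For $N=1$ the right side is at least $0.99p$. For $N=\lceil3/p\rceil\le4e^{C_1\rho}$ it is at least $1-e^{-3}-0.04>4/5$.
\end{proof}

\subsection{Third main result}

\begin{theorem}\label{t:3}
Suppose (A1)--(A3) hold.
\begin{enumerate}
\item[(a)] If $s>1$, then $K(\rho)=1$ for all $\rho>0$, and $\liminf_{\rho\to\infty}\Delta(\rho,A)>0$ for every sufficiently large cube $A$.
\item[(b)] If $s=1$, then $K(\rho)\le3$ for all $\rho>0$, and $\lim_{\rho\to\infty}\Delta(\rho,A)=0$ for every bounded Borel set $A$.
\end{enumerate}
\end{theorem}

We do not determine the exact value of $K(\rho)$ in (b).

\begin{proof}
\emph{The bounds on $K$.} Suppose $G$ is Poisson to order $k\ge2$. Up to order $k$, the process $W$ in \eqref{e:fixed} then has the moments of a Poisson cluster process. Joint cumulants are additive over independent summands, so for $j\le k$ and bounded Borel sets $B_i$,
\begin{equation}\label{e:cum}
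\cum\{Z(B_1),\ldots,Z(B_j)\}=\rho|B_1\cap\dots\cap B_j|-\rho\int\E\prod_{i=1}^j\Xi_x(B_i)\dd x .
\end{equation}
As the cube $A$ grows, dominated convergence gives
\[
\frac1{|A|}\int\E\{\Xi_x(A)^2\}\dd x=\E\sum_{y,y'\in\Xi_0}\frac{|(A-y)\cap(A-y')|}{|A|}\to s .
\]
So $\var Z(A)/|A|\to\rho(1-s)$, which is impossible if $s>1$.

Now let $s=1$ and $k=4$. Fix a half-open cube $B$ with $b_B>0$. Let $A$ be a cube tiled by translates $B_1,\ldots,B_N$ of $B$, and put $Y_i=Z(B_i)-\E Z(B_i)$ and $T=\sum_iY_i^2$. We have just seen that $\var Z(A)=o(N)$. By \eqref{e:cum}, for each $i$,
\[
\sum_j|\cum(Y_i,Y_i,Y_j,Y_j)|\le\rho|B|(1+\E\xi^4),\qquad\sum_j|\cov(Y_i,Y_j)|\le2\rho|B|.
\]
Since $\cov(Y_i^2,Y_j^2)=\cum(Y_i,Y_i,Y_j,Y_j)+2\cov(Y_i,Y_j)^2$, we get $\var T=O(N)$. The Cauchy--Schwarz inequality then gives $\cov\{Z(A),T\}=o(N)$.

On the other hand, $\cov\{Z(A),T\}=\sum_i\cum\{Z(A),Y_i,Y_i\}$. By \eqref{e:cum} and dominated convergence,
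\begin{align*}
\frac{\cov\{Z(A),T\}}{\rho N}&\to|B|-\int\E\{\#\Xi_x\cdot\Xi_x(B)^2\}\dd x\\
&=-\int\E[\#\Xi_x\cdot\Xi_x(B)\{\Xi_x(B)-1\}]\dd x,
\end{align*}
where we used $\int\E\{\#\Xi_x\cdot\Xi_x(B)\}\dd x=s|B|=|B|$. The limit is negative because $b_B>0$. This contradiction shows that $K(\rho)\le3$.

\emph{Total variation when $s>1$.} The noise need not have second moments, so we use characteristic functions. Let $\xi_n=\#\Xi_0^{(n)}$. The Galton--Watson variance formula $\var\xi_n=(s-m^2)m^{n-1}(1-m^n)/(1-m)$ gives
\[
(1-m)\sum_{n\ge1}\var\xi_n=\frac{s-m^2}{1-m^2}>1 .
\]
Put $v_n(x)=\var\Xi_x^{(n)}(A)$. As the cube $A$ grows, $|A|^{-1}\int_Av_n\to\var\xi_n$. So there is an $n_0$ such that, for every sufficiently large cube $A$,
\[
V:=(1-m)\sum_{n=1}^{n_0}\int_Av_n>|A|.
\]
Fix such a cube, and suppose that $d_A(G,\Phi_\rho)\to0$ along a sequence of noise processes with $\rho\to\infty$.

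We first derive a law of large numbers for the noise. For $B\subseteq A$, the variable $G(B)/\rho$ tends to $|B|$ in probability. It is non-negative with mean $|B|$, so it also converges in mean. By stationarity, linearity and the bound $\E|\rho^{-1}\sum_{x\in G}h(x)|\le\int|h|$, it follows that $\rho^{-1}\sum_{x\in G}h(x)\to\int h$ in mean for all integrable $h$.

For bounded $B$, apply this to $G'$ and $h(x)=\E\Xi_x(B)$. The expected conditional variance of $W(B)$ given $G'$ is at most $\rho s|B|$, so $W(B)/\rho\to m|B|$ in mean. Subtracting in \eqref{e:fixed} and extending to integrable $h$ as before,
\begin{equation}\label{e:lln}
\rho^{-1}\sum_{x\in Z}h(x)\to(1-m)\int h\qquad\text{in mean}.
\end{equation}

Let $\varphi_{n,x}$ be the characteristic function of $\Xi_x^{(n)}(A)$. Symmetrization and $\cos u\le1-u^2/2+u^4/24$ give $|\varphi_{n,x}(u)|\le\exp\{-u^2v_n(x)/2+C_2u^4\}$, uniformly in $x$ and $n\le n_0$. Given all the noise processes, the families in \eqref{e:equil} are independent, so
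\[
\bigl|\E e^{\ii G(A)/\sqrt\rho}\bigr|\le\E\prod_{n=1}^{n_0}\ \prod_{x\in Z_{-n}\cap A}|\varphi_{n,x}(\rho^{-1/2})| .
\]
The product is at most 1, so by \eqref{e:lln} the right side has upper limit at most $e^{-V/2}$. But $d_A(G,\Phi_\rho)\to0$ implies that the left side tends to $e^{-|A|/2}$, a contradiction.

\emph{Total variation when $s=1$.} We cancel all but a small part of the clustering. Fix $\eta>0$, and put $\lambda=\rho/(1+\eta)$ and $a=1+\eta(1-m)>s$. The noise from Proposition~\ref{p:cancel} has intensity $(a-m)\lambda=(1-m)\rho$, as required.

Let $G^{\mathrm P}$ be the equilibrium with intensity $\eta\lambda$ under Poisson noise. Start our chain at the independent union $G_0=\Phi_\lambda\cup G^{\mathrm P}$. Then $G_1$ is $e^{-c\lambda}$-close to the independent union of $\Phi_{a\lambda}$ and the children of $G^{\mathrm P}$. Splitting $\Phi_{a\lambda}$ into $\Phi_\lambda$ and $\Phi_{(1-m)\eta\lambda}$ shows that this union is distributed as $G_0$. By Lemma~\ref{l:contract}, $d_A(G,G_0)\to0$ as $\rho\to\infty$. By Lemma~\ref{l:smooth}, $d_A(G_0,\Phi_\rho)\to0$ as $\eta\downarrow0$, uniformly in $\lambda$. Hence $\Delta(\rho,A)\to0$.
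\end{proof}

\appendix

\section{Admissible signed measures}\label{a:1}

We use the notation of Section~\ref{s:proof}, and for vectors $\|\cdot\|$ is the Euclidean norm. Both proofs show that $e^{\lambda\Psi}$ is positive when the type counts are typical, and is exponentially small elsewhere. The following lemma moves the moments of the small part into the typical range, where there is enough positive mass to absorb them.

\begin{lemma}\label{l:repair}
Let $r>1$, $\gamma,\eta>0$ and $v\in(0,\infty)^2$. Let $\Psi$ have total mass zero and $\|\Psi\|_{(r)}<\infty$. Suppose that, for all large $\lambda$, we can write $e^{\lambda\Psi}=H+T$, where $H\ge0$ is the restriction of $e^{\lambda\Psi}$ to finitely many type counts and
\[
\|T\|_{(r)}\le e^{-\gamma\lambda},\qquad H_n\ge e^{-\gamma\lambda/2}S^n\quad\text{whenever }\|n-\lambda v\|\le\eta\lambda .
\]
Then $\Psi$ is admissible.
\end{lemma}

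\begin{proof}
Choose $t\in(0,1/2)$ with $1+2t\le r$ and $(1-2t)^{-(v_1+v_2)}\le e^{\gamma/4}$. Then choose $c\in(0,\eta/2)$ with $t^{-c}\le e^{\gamma/4}$. Put $k=\lfloor c\lambda\rfloor$ and $n^0=(\lfloor\lambda v_1\rfloor,\lfloor\lambda v_2\rfloor)$. Define
\[
T^{\langle j\rangle}=\int\sum_{\beta\subseteq\omega:\,\#\beta=j}\ \prod_{x\in\beta}(\delta_x-1)\,T(\mathrm d\omega).
\]
Then $T^{\langle j\rangle}[uh]$ is the term of degree $j$ in the power series $T[uh]$. Label the points of each type in random order and expand the products. The contribution of $T_n$ becomes a sum of $\binom{|n|}j2^j$ terms. Up to sign, each is the image of $T_n$ obtained by keeping the points with a fixed set of labels, so it is dominated by $[T]_nS^{n'}$ for some $n'$ with $|n'|\le j$. Hence
\[
\sum_jt^j\|T^{\langle j\rangle}\|_{(1)}\le\|T\|_{(1+2t)}\le e^{-\gamma\lambda}.
\]

Let $U^{\langle j\rangle}$ be the homogeneous part of degree $j$ in the Taylor series of $(1+y_1)^{-n_1^0}(1+y_2)^{-n_2^0}$, evaluated at $y_l=S_l-1$. Since $\|S_l-1\|_{(1)}=2$,
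\[
\sum_jt^j\|U^{\langle j\rangle}\|_{(1)}\le(1-2t)^{-|n^0|}\le e^{\gamma\lambda/4}.
\]
Moreover, $U^{\langle j\rangle}[uh]$ is the term of degree $j$ in $1/S^{n^0}[uh]$. Therefore
\[
T'=S^{n^0}\sum_{i+j\le k}T^{\langle i\rangle}U^{\langle j\rangle}
\]
satisfies $T'\equiv_kT$ and $\|T'\|_{(1)}\le t^{-k}e^{-3\gamma\lambda/4}\le e^{-\gamma\lambda/2}$.

The measure $T'$ is carried by counts $n^0+n'$ with $|n'|\le k$, and for large $\lambda$ these lie within distance $\eta\lambda$ of $\lambda v$. So $P_\lambda=H+T'$ is non-negative. Also $P_\lambda\equiv_ke^{\lambda\Psi}$, so in particular $P_\lambda$ has total mass one. It is dominated by a finite linear combination of the $S^n$. Finally,
\[
\|P_\lambda-e^{\lambda\Psi}\|_*\le\|T\|_*+\|T'\|_*=O(\lambda e^{-\gamma\lambda/2}),
\]
and \eqref{e:admissible} follows after decreasing $c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:saddle}]
Let $\Psi$ be the measure in the lemma, and put $V=(V_1,V_2)=(Q,M)$. Then $e^{\lambda\Psi}=\sum_np_nS^n$, where the real numbers $p_n$ are given by
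\[
\sum_np_ne^{n\cdot\zeta}=e^{\lambda\Lambda(\zeta)},\qquad
\Lambda(\zeta)=\sum_{l=1}^2a_l(e^{\zeta_l}-1)-\E(e^{V\cdot\zeta}-1).
\]
By (A2), the series converges absolutely when $\operatorname{Re}\zeta$ is near $0$. For $\theta\in\R^2$, the triangle and Cauchy--Schwarz inequalities give
\[
1-\cos(V\cdot\theta)=\tfrac12|e^{\ii V\cdot\theta}-1|^2\le\tfrac12\Bigl(\sum_lV_l|e^{\ii\theta_l}-1|\Bigr)^2\le\xi\sum_lV_l(1-\cos\theta_l).
\]
Since $a_l>\E(V_l\xi)$, there are $c_0>0$ and a closed ball $\mathcal U\subset\R^2$ centred at $0$ such that, for $t\in\mathcal U$ and $\theta\in[-\pi,\pi]^2$,
\begin{equation}\label{e:decay}
\operatorname{Re}\Lambda(t+\ii\theta)-\Lambda(t)\le-\sum_l\bigl\{a_le^{t_l}-\E(V_l\xi e^{V\cdot t})\bigr\}(1-\cos\theta_l)\le-c_0\|\theta\|^2 .
\end{equation}
In particular, the Hessian $\Lambda''(t)$ is positive definite on $\mathcal U$. The vector $v=\nabla\Lambda(0)$ has coordinates $a_l-\E V_l>0$. By the inverse function theorem, $\nabla\Lambda(\mathcal U)$ contains a closed ball with centre $v$ and some radius $\eta_0>0$. Let $H$ be the part of $e^{\lambda\Psi}$ with $\|n-\lambda v\|\le\eta_0\lambda$, and let $T$ be the rest.

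For every $t\in\mathcal U$, Fourier inversion gives
\begin{equation}\label{e:inversion}
p_n=\frac{e^{\lambda\Lambda(t)-n\cdot t}}{(2\pi)^2}\int_{[-\pi,\pi]^2}e^{\lambda\{\Lambda(t+\ii\theta)-\Lambda(t)\}-\ii n\cdot\theta}\dd\theta .
\end{equation}
By \eqref{e:decay} and Taylor's formula, $|p_n|\le\exp\{C_0\lambda\|t\|^2-(n-\lambda v)\cdot t\}$ for a constant $C_0$. If $\|n-\lambda v\|>\eta_0\lambda$, take $t\in\mathcal U$ in the direction of $n-\lambda v$ with a fixed length $\tau\le\eta_0/(2C_0)$. This gives $|p_n|\le e^{-\tau\|n-\lambda v\|/2}$. For such $n$, the number $|n|$ is at most a constant times $\|n-\lambda v\|$. Hence there are $r\in(1,r_0)$ and $\gamma>0$ with $\|T\|_{(r)}\le e^{-\gamma\lambda}$ for all large $\lambda$.

If $\|n-\lambda v\|\le\eta_0\lambda$, choose $t\in\mathcal U$ with $\nabla\Lambda(t)=n/\lambda$, and substitute $\theta=\phi/\sqrt\lambda$ in \eqref{e:inversion}. The integrand is bounded in modulus by $e^{-c_0\|\phi\|^2}$. It converges to $\exp\{-\phi^\top\Lambda''(t)\phi/2\}$, uniformly in $t$ and locally uniformly in $\phi$. So, uniformly over these $n$,
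\[
p_n=\frac{1+o(1)}{2\pi\lambda\sqrt{\det\Lambda''(t)}}\exp[\lambda\{\Lambda(t)-t\cdot\nabla\Lambda(t)\}].
\]
Thus $H\ge0$ for large $\lambda$. As $n/\lambda\to v$ we have $t\to0$, and the expression in braces tends to $0$. So for a small $\eta>0$ and all large $\lambda$, we have $p_n\ge e^{-\gamma\lambda/2}$ whenever $\|n-\lambda v\|\le\eta\lambda$. Lemma~\ref{l:repair} now applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:perturb}]
Put
\[
\sigma=r^{1/3},\qquad\gamma=(\sigma\log\sigma-\sigma+1)/3>0,\qquad C_r=\sup_{j\ge1}j\sigma^{-j}.
\]
Choose $r'\in(1,\sigma]$ with $(\sigma+1)(r'-1)\le\gamma/2$. Choose $\kappa\in(0,\gamma/2]$ so small that $\alpha:=1-C_r\kappa$ satisfies $\alpha\ge1/\sigma$ and $e^{-\kappa}\alpha^{2\sigma}\ge e^{-\gamma/4}$. These choices depend only on $r$. Let $F=\exp\{\lambda(S_1+S_2-2+R)\}$, let $H$ be its restriction to $n_1,n_2\le\sigma\lambda$, and let $T=F-H$.

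For $x_1,x_2\in[0,r]$, expanding the exponential gives
\[
\sum_n[F]_nx_1^{n_1}x_2^{n_2}\le e^{\lambda(x_1+x_2-2+\kappa)}.
\]
With $(x_1,x_2)=(\sigma r',r')$ we obtain
\[
\sum_{n:\,n_1>\sigma\lambda}[F]_n(r')^{|n|}\le\sigma^{-\sigma\lambda}e^{\lambda(\sigma r'+r'-2+\kappa)}\le e^{-2\gamma\lambda}.
\]
The same holds with the types exchanged, so $\|T\|_{(r')}\le e^{-\gamma\lambda}$ for large $\lambda$.

To bound $H$ from below, take densities with respect to $\sum_nS^n/n!$. If two measures have densities $g$ and $g'$, their product has density $\omega\mapsto\sum_{\beta\subseteq\omega}g(\beta)g'(\omega\setminus\beta)$. The measure $R$ has a density $w$ with $|w(\beta)|\le n![R]_n$ for every $\beta$ with type counts $n$. Therefore $F$ has density $e^{\lambda\{w(\emptyset)-2\}}J$, where $J(\emptyset)=1$ and
\[
J(\omega)=\sum_\pi\prod_{\beta\in\pi}\lambda\{\mathbf 1(\#\beta=1)+w(\beta)\},
\]
the sum being over partitions $\pi$ of $\omega$ into non-empty blocks. Separating the block which contains a given $x\in\omega$,
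\begin{equation}\label{e:rec}
J(\omega)=\lambda J(\omega\setminus\{x\})+\lambda\sum_{\beta:\,x\in\beta\subseteq\omega}w(\beta)J(\omega\setminus\beta).
\end{equation}

We claim that
\[
J(\omega)\ge\alpha\lambda J(\omega\setminus\{x\})>0
\]
whenever $x\in\omega$ and both type counts of $\omega$ are at most $\sigma\lambda$. We use induction on $\#\omega$. For $x\in\beta\subseteq\omega$, the induction hypothesis gives
\[
0<J(\omega\setminus\beta)\le(\alpha\lambda)^{1-\#\beta}J(\omega\setminus\{x\}).
\]
At most $|n|(\sigma\lambda)^{|n|-1}/n!$ of these sets $\beta$ have type counts $n$. Since $\sigma/\alpha\le\sigma^2=r/\sigma$, the sum in \eqref{e:rec} is in absolute value at most
\[
J(\omega\setminus\{x\})\sum_{n\ne0}|n|(\sigma/\alpha)^{|n|-1}[R]_n\le C_r\kappa\,J(\omega\setminus\{x\}).
\]
This proves the claim.

It follows that $J(\omega)\ge(\alpha\lambda)^{\#\omega}$ for these $\omega$. So for $n_1,n_2\le\sigma\lambda$,
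\[
H_n\ge e^{-\gamma\lambda/4}\cdot\frac{e^{-\lambda}\lambda^{n_1}}{n_1!}\cdot\frac{e^{-\lambda}\lambda^{n_2}}{n_2!}\,S^n .
\]
By Stirling's formula, there is an $\eta\in(0,\sigma-1)$ such that the product of the two Poisson probabilities is at least $e^{-\gamma\lambda/4}$ when $\|n-(\lambda,\lambda)\|\le\eta\lambda$ and $\lambda$ is large. Lemma~\ref{l:repair} applies with $v=(1,1)$ and with $r'$ in place of $r$.
\end{proof}

\section{A small clustered component}\label{a:2}

\begin{lemma}\label{l:smooth}
Let $G^{\mathrm P}$ be the equilibrium with intensity $\eta\lambda$ under Poisson noise, independent of $\Phi_\lambda$, and put $\rho=(1+\eta)\lambda$. For every bounded Borel set $A$ there is a constant $C_A$, not depending on $\eta$ or $\lambda$, such that
\[
d_A(\Phi_\lambda\cup G^{\mathrm P},\Phi_\rho)\le\sum_{j\ge1}(eC_A\eta)^j .
\]
\end{lemma}

\begin{proof}
We may enlarge $A$ to an open cube. Use the algebra of Section~\ref{s:proof} for untyped points in $A$, setting $\delta_y=1$ for $y\notin A$. Let $\Pi_t=\exp\{t\int_A(\delta_y-1)\dd y\}$ be the distribution of $\Phi_t\cap A$. Since $G^{\mathrm P}$ is a Poisson cluster process, $(\Phi_\lambda\cup G^{\mathrm P})\cap A$ has distribution $\Pi_\rho e^{\eta\lambda D}$, where
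\[
D=(1-m)\sum_{n\ge0}\int\E\Bigl\{\prod_{y\in\Xi_x^{(n)}}\delta_y-1-\sum_{y\in\Xi_x^{(n)}}(\delta_y-1)\Bigr\}\dd x .
\]
It suffices to show that
\begin{equation}\label{e:smooth}
\|\Pi_tD\|\le C_A/t\qquad\text{for all }t>0 .
\end{equation}
Indeed, $\Pi_\rho D^j=(\Pi_{\rho/j}D)^j$, so \eqref{e:smooth} gives
\[
\|\Pi_\rho(e^{\eta\lambda D}-1)\|\le\sum_{j\ge1}\frac{(\eta\lambda)^j}{j!}\Bigl(\frac{C_Aj}{\rho}\Bigr)^j\le\sum_{j\ge1}(eC_A\eta)^j .
\]

For $g\in L^2(A\times A)$ we have
\begin{equation}\label{e:ito}
\Bigl\|\Pi_t\int_A\int_Ag(u,v)(\delta_u-1)(\delta_v-1)\dd u\dd v\Bigr\|\le\sqrt2\,\|g\|_2/t .
\end{equation}
To see this, note that by the Mecke formula the measure on the left has density $t^{-2}I_2(g)$ with respect to $\Pi_t$. Here $I_2(g)$ is the off-diagonal double integral of $g$ against the compensated Poisson process. Its second moment is at most $2t^2\|g\|_2^2$ by the Wiener--It\^o isometry; see \cite[Chapters~4 and~12]{LP}.

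Fix $n$ and condition on the genealogy of the family $\Xi_x^{(n)}$, which is independent of the displacements. Order all its individuals, living or dead, by time of birth, breaking ties by a rule that ignores positions. Let $y_1,\ldots,y_N$ be the positions of the living ones in this order. Then
\[
\prod_{i}\delta_{y_i}-1-\sum_i(\delta_{y_i}-1)=\sum_{i<j}(\delta_{y_i}-1)(\delta_{y_j}-1)\prod_{l<i}\delta_{y_l}.
\]
We bound the contribution of each pair $i<j$ to $\|\Pi_tD\|$. The $j$th living individual is not the founder, and its own displacement is independent of all earlier ones.

If $i=1$, the last product is empty. After integration over $x$, the pair $(y_1,y_j)$ has a density which at $(u,v)$ equals the density of $y_j-y_1$ at $v-u$. This is at most $\|f\|_\infty$. By \eqref{e:ito}, the contribution is at most $\sqrt2\,|A|\|f\|_\infty/t$.

If $i\ge2$, condition also on the displacements of all individuals preceding the $i$th living one. For given $x$, this fixes $y_1,\ldots,y_{i-1}$ and the position $w$ of the individual that gave birth to $y_i$. The conditional density of $(y_i,y_j)$ at $(u,v)$ is at most $f(u-w)\|f\|_\infty$. Apply \eqref{e:ito} and then integrate over $x$, noting that $w-x$ does not depend on $x$. The contribution is at most
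\[
\frac{\sqrt2\,|A|\|f\|_\infty}{t}\int\sup_{u\in A}f(u-w)\dd w,
\]
which is finite by \eqref{e:envelope}.

The expected total number of pairs, $\sum_n\E\binom{\xi_n}2$, is finite because $m<1$ and $s<\infty$. This proves \eqref{e:smooth}.
\end{proof}

\end{document}
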